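# Fairness and Accuracy from Logarithmically Many Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is accurate and fair where it was trained may be neither where it is deployed. Density matching addresses this by learning maps that translate between source domains, and then a representation that is insensitive to those maps. Its existing guarantees are vacuous when the target does not overlap the sources. We show that *composing* the maps removes this limitation and reduces the number of source domains exponentially. The encoder passes through the source maps and applies each with probability one half.

If the population of domains is stationary and one example carries $I$ nats about its domain, the expected Jensen–Shannon divergence between source and target representations is at most $I/N$ with $N$ source maps. No smoothness, invertibility or mixing is assumed. The resulting error rate is optimal, whereas learners limited to $L$ compositions need about $e^{I/(2L+1)}$ domains.

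For a worst-case source in $\mathbb R^d$, we consider nonlinear shifts that remain smooth under composition. Here $\widetilde O(d^2)$ domains and polynomially many compositions suffice. If the shifts share a fixed point, the optimal number of domains is $\widetilde\Theta(d)$. Without stability under composition, even well-conditioned linear shifts require $e^{\Omega(d)}$ domains. The transfer bounds hold simultaneously for all downstream classifiers, for both error and equalized odds.

## 1 Introduction

Clinical prediction models are usually trained at a few hospitals and used at many. Scanners and protocols differ between hospitals, so images from a new site may resemble none of the training images. A model can then lose accuracy, and lose it unevenly across social groups. Recruiting a hospital costs much more than collecting an image, so it matters how many *domains* are needed before accuracy and fairness carry over to a new one.

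Pham, Zhang and Zhang (2023) studied the transfer of both quantities to unseen domains. Their upper bounds contain the input-space Jensen–Shannon (JS) distance from the target to its nearest source, which training cannot reduce. Their condition for perfect transfer covers mixtures of sources. Their algorithm, FATDM, builds on Nguyen et al. (2021). It learns maps that match the conditional densities of different sources, and asks the encoder to agree on an input and its translation. In the analysis, the maps serve only to align the sources with one another. Related work is discussed in Appendix A.

This paper shows that the maps contain much more information. A map learned between two domains can be applied to a third, and the result can be translated again. If the maps remain valid on such inputs, a few sources yield exponentially many synthetic domains. The difficulty is that the law of the shifts is unknown, may be far from uniform, and need not mix. We show that transfer follows regardless, because each shift that the encoder does not yet absorb uses up part of a finite entropy budget.

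The contributions are:

- An upper bound on the representation discrepancy at an unseen target, with no distance-to-source term (Thm. 1).
- A lower bound showing that distribution matching, FATDM and all other methods of bounded composition depth need exponentially more domains (Thm. 2).
- Bounds for a worst-case source, an infinite-dimensional class of nonlinear shifts, and inexact maps (Thm. 3). The sharpest rests on a sparse generation lemma for unitary matrices (Lemma 11).
- Matching lower bounds, and an exponential separation between orthogonal and general linear shifts (Thm. 4).
- A two-stage algorithm that competes at the target with every invariant classifier, for every accuracy–fairness trade-off (Thm. 5).

## 2 Problem Formulation

**Notations.** Features $X$ take values in a standard Borel space $\mathcal X$. The label $Y$ and sensitive attribute $A$ are binary, and a pair $c=(y,a)$ is a *cell*. A domain $D$ is specified by the four laws $P_D^c$ of $X$ given the cell. For a possibly stochastic map $g$, we write $g(x)$ for its output law at $x$ and $gP$ for its output law on input $P$. A *word* in a set of invertible maps is a composition of those maps and their inverses. Logarithms are natural, and $C$ is a universal constant that may change between occurrences.

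**Error metric.** A classifier $f:\mathcal X\to[0,1]$ gives the probability of predicting 1. Its rate in a cell is $r_D^c(f)=\int f\,dP_D^c$. For $f=\widehat h\circ g$, the rate includes the randomness of the encoder $g$. Given fixed cell proportions $w$, the error is
$$\epsilon_D^{\rm Acc}(f)=\sum_{y,a}w_{y,a}\,|r_D^{y,a}(f)-y|.$$

**Unfairness metric.** The violation of equalized odds (Hardt et al., 2016) is
$$\epsilon_D^{\rm EO}(f)=\sum_y|r_D^{y,0}(f)-r_D^{y,1}(f)|.$$

**Problem setup.** A *shift* $M$ is a possibly stochastic map from $\mathcal X$ to itself. It turns $D$ into the domain $MD$ with laws $MP_D^c$. The same map acts on all cells, as does the generator in the implementation of FATDM.

There is a reference source $D_0$. Shifts $M,M_1,\dots,M_N$ are drawn i.i.d. from an unknown law, independently of $D_0$. The other sources are $D_i=M_iD_0$, and the unseen target is $D^T=MD_0$. Density matching supplies estimates $m_i$ of $M_i$, defined on all of $\mathcal X$.

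A classifier $f^*$ is *invariant* if, almost surely, applying $M$ does not change its value. Its error and unfairness are then the same in all these domains. The goal is to perform as well at $D^T$ as an unknown invariant classifier. Expectations are over all sources of randomness, including the draw of the target.

## 3 Theoretical Results

Proofs are in Appendix C.

**Composition encoder.** One *pass* is the random map
$$V=m_N^{e_N}\circ\cdots\circ m_1^{e_1},$$
where the $e_i$ are independent fair bits and $m^0$ is the identity. The encoder $g$ makes $R\ge1$ independent passes. When $\mathcal X\subset\mathbb R^d$, it may also add Gaussian noise:
$$Z=V_R\circ\cdots\circ V_1(X)+\sigma\xi,\qquad \xi\sim\mathcal N(0,\mathrm{Id}).\tag{1}$$
It uses fresh randomness for each input, and needs neither the domain nor the cell.

**Discrepancy measure.** Let $\mathcal D_{JS}(P\|Q)=\frac12\mathcal D_{KL}(P\|\frac{P+Q}2)+\frac12\mathcal D_{KL}(Q\|\frac{P+Q}2)$, and let TV be total variation distance. Put
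$$\tau=\max_c\mathrm{TV}\big(gP_{D^T}^c,\;gP_{D_0}^c\big).$$
Each rate changes by at most $\tau$ between $D_0$ and $D^T$. Hence, for all $f=\widehat h\circ g$ simultaneously,
$$|\epsilon_{D^T}^{\rm Acc}(f)-\epsilon_{D_0}^{\rm Acc}(f)|\le\tau,\qquad |\epsilon_{D^T}^{\rm EO}(f)-\epsilon_{D_0}^{\rm EO}(f)|\le4\tau.\tag{2}$$

The first result concerns a typical reference domain. Call the population *stationary* if $D_0$ is random and $MD_0$ has the same law as $D_0$. Its *domain information* is
$$I=\max_c\ \mathbb E\,\mathcal D_{KL}\big(P_{D_0}^c\,\big\|\,\mathbb EP_{D_0}^c\big),$$
the largest mutual information, within a cell, between an example and its domain.

**Theorem 1 (Upper bound: arbitrary shifts).** *Suppose the population is stationary and $m_i=M_i$. For every $R\ge1$, $\sigma\ge0$ and cell $c$,*
$$\mathbb E\,\mathcal D_{JS}\big(gP_{D^T}^c\,\|\,gP_{D_0}^c\big)\le\frac I{N+1}.$$
*Consequently,*
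$$\mathbb E\tau\le\sqrt{\frac{8I}{N+1}},\qquad 
\mathbb E\sup_{\widehat h}\Big[\epsilon^{\rm Acc}_{D^T}(\widehat h\circ g)-2\epsilon^{\rm Acc}_{D_0}(\widehat h\circ g)\Big]\le\frac{8I}{N+1}.$$

For example, let $\mathcal X=\mathcal C\times\mathcal S$ be a finite space of contents and styles. Let the shifts follow any law on content-preserving permutations. Applying a uniform element of the group they generate to any fixed domain gives a stationary population with $I\le\log|\mathcal S|$. So $O(\log|\mathcal S|)$ sources suffice, although the group may have $(|\mathcal S|!)^{|\mathcal C|}$ elements.

Long compositions are necessary. Say that a learner has *depth* $L$ if its prediction at $x$ uses only:

- the source distributions, and
- the values of words of length at most $L$ in $M_1,\dots,M_N$, at $x$ and at points of the source supports.

Methods that use only source distributions have depth 0. FATDM, given exact maps, has depth 1.

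In the lower bounds, $w_c=1/4$. An instance is *realizable* if some invariant classifier has zero error, and hence zero unfairness.

**Theorem 2 (Lower bound: bounded depth).** *Let $I=k\log2$ with $k\in\mathbb N$, and put $p=(N+1)^{2L+1}e^{-I}$. For every learner $\widehat f$ of depth $L$, there is a realizable stationary instance with domain information $I$ on which*
$$\mathbb E\,\epsilon_{D^T}^{\rm Acc}(\widehat f)\ge\frac{1-p}4,\qquad 
\mathbb E\Big[\epsilon_{D^T}^{\rm Acc}(\widehat f)+\tfrac14\epsilon_{D^T}^{\rm EO}(\widehat f)\Big]\ge\frac{1-p}2.$$

Until $N$ is about $e^{I/(2L+1)}$, any gain over a coin flip is therefore paid for in unfairness.

We next drop stationarity. Let $\mathcal X\subset\mathbb R^d$ be open, and suppose every point is joined to a base point $x_0$ by a path in $\mathcal X$ of length at most 1. Call the shifts *$\lambda$-stable*, with $\lambda\ge1$, if they lie in a group $G$ of $C^2$ bijections of $\mathcal X$ such that $u$, $\nabla u$ and $\nabla^2u$ are $\lambda$-Lipschitz for every $u\in G$. Derivatives carry their operator norms.

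Orthogonal maps of the unit ball are 1-stable. Their conjugates by a common, unknown smooth change of coordinates are also stable. The learner does not know $G$.

**Theorem 3 (Upper bound: stable shifts).** *Let $D_0$ be arbitrary, let the shifts be $\lambda$-stable with any law, and let $0<\sigma\le1$. For maps $m_i:\mathcal X\to\mathcal X$, put*
$$\delta=\mathbb E\max_i\sup_x|m_i(x)-M_i(x)|,\qquad \Lambda=\lambda^6+\log(dN/\sigma).$$
*Then*
$$\mathbb E\tau\le\mathbb E\sup_x\mathrm{TV}\big(g(Mx),g(x)\big)\le B+\frac{\lambda NR\delta}{\sigma},$$
*where $B$ may be taken as follows.*

1. *For every $R\ge1$: $B=C\sqrt{d^2\Lambda/N}$.*
2. *For $R\ge N^4$: $B=Cd^2\Lambda/N$.*
3. *If the shifts fix $x_0$ and $R\ge R_0$: $B=Cd\Lambda/N$. Here $R_0$ depends only on $d,N,\lambda,\sigma$.*

Errors in the maps accumulate only linearly. Part 3 is smaller by a factor of about $d$ than a parameter count would suggest, since the orthogonal group has dimension $d(d-1)/2$.

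The same argument applies to the consistency criterion of FATDM, provided it is enforced at every input and not only on source data.

**Corollary 3.1.** *In the setting of Theorem 3, with probability at least $1-Cd^2\Lambda/N$, every $\ell$-Lipschitz feature map $\mu$ satisfies*
$$\sup_x|\mu(Mx)-\mu(x)|\le Cd^2\Lambda\,\max_i\sup_x|\mu(M_ix)-\mu(x)|+\ell\sigma/N.$$

**Theorem 4 (Lower bound: any learner).** *Let $d\ge3$. Consider any learner $\widehat f$ that is given $D_0$ and $M_1,\dots,M_N$ exactly.*

1. ***(Orthogonal shifts)** There is a stationary instance on the unit ball of $\mathbb R^d$, with orthogonal shifts and $I=(d-1)\log2$, realizable by a $\sqrt d$-Lipschitz classifier, on which*
$$\mathbb E\,\epsilon_{D^T}^{\rm Acc}(\widehat f)\ge\min\Big\{\frac14,\frac{d-1}{8N}\Big\}.$$
2. ***(Linear shifts)** There is an instance on a subset of $\mathbb R^d$, with linear shifts satisfying $\|M\|,\|M^{-1}\|\le15$, realizable by a 1-Lipschitz classifier, on which*
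$$\mathbb E\,\epsilon_{D^T}^{\rm Acc}(\widehat f)\ge\frac12\Big(1-\frac N{\lfloor e^{(d-2)/16}\rfloor}\Big).$$

Part 2 shows that few parameters and good conditioning of the individual maps are not enough. Their compositions must also be controlled.

## 4 Proposed Algorithm

The encoder (1) keeps all invariant information, up to the added noise and the errors in the maps. A fair classifier can therefore be trained on the encoded reference domain. Fix a class $\mathcal H$ and a weight $\omega\ge0$, and write $\mathcal L_D=\epsilon_D^{\rm Acc}+\omega\,\epsilon_D^{\rm EO}$.

***Stage 1: learning the maps.*** For each $i$, fit a map $m_i$ that carries $P_{D_0}^c$ to $P_{D_i}^c$ in every cell.

***Stage 2: learning on composed inputs.*** Encode $n$ fresh examples from each cell of $D_0$ using (1). Let $\widehat h\in\mathcal H$ minimize the empirical version of $\mathcal L_{D_0}(h\circ g)$. Deploy $\widehat h\circ g$, applying the random compositions at test time as well.

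Let $\Delta$ be the expected largest deviation between empirical and true rates in Stage 2, over all cells and all $h\in\mathcal H$. For a class of VC dimension $v$, the standard bound is $\Delta\le C\sqrt{v/n}$.

**Theorem 5.** *For every invariant $f^*\in\mathcal H$,*
$$\mathbb E\,\mathcal L_{D^T}(\widehat h\circ g)\le\mathbb E\,\mathcal L_{D^T}(f^*)+(1+4\omega)\big(\mathbb E\tau+2\Delta+\zeta\big).$$
*Here $\zeta=0$ if the maps are exact and $\sigma=0$. In the setting of Theorem 3, one may take $\zeta=\ell(\sigma\sqrt d+\lambda NR\delta)$ if $f^*$ is $\ell$-Lipschitz on $\mathbb R^d$.*

The complexity of $\mathcal H$ affects the number of examples, but not the number of domains.

**Remark 1 (Stage 1).** The theorems need the maps to be accurate away from the source data. Theorem 2 shows that information of this kind is indispensable. It can come from the architecture of the translator. For example, take orthogonal shifts, and suppose that in one cell the reference covariance has distinct eigenvalues and the mean is orthogonal to no eigenvector. Matching eigenbases, with signs fixed by the means, then recovers $M_i$ everywhere from the first two moments of unpaired data.

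**Remark 2 (Summary of the results).** Take exact maps and unlimited data per source, and set $\sigma=1/(\ell\sqrt d\,N)$ in Theorem 3, with $\ell\ge\sqrt d$. On realizable instances, the worst-case number of sources needed for a small expected target error $\varepsilon$ is as follows. The notation hides logarithms and powers of $\lambda$.

| Shifts | Learner | Number of sources |
|---|---|---|
| Stationary, information $I$ | depth $L$ | $\Omega(e^{I/(2L+1)})$ |
| Stationary, information $I$ | one pass (optimal) | $\Theta(I/\varepsilon)$ |
| Stable | polynomially many passes | $\widetilde O(d^2/\varepsilon)$ |
| Stable, common fixed point | $R_0$ passes (optimal) | $\widetilde\Theta(d/\varepsilon)$ |
| Linear, well-conditioned | any | $e^{\Omega(d)}$ |

## 5 Conclusion

Composing density-matching maps transfers accuracy and fairness to targets that overlap no source. It needs a number of domains linear in the domain information, where bounded-depth methods need exponentially many.

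The guarantees are theoretical. They concern a random target, assume that one map acts on all cells, and require the learned maps to extrapolate. The constant $R_0$ comes from a compactness argument, and it remains open whether $\widetilde O(d)$ domains suffice with polynomially many compositions.

## A Related Works

**Domain generalization:** Randomly drawn domains were studied by Blanchard et al. (2011). Dwork, Hu and Shao (2025) characterize domain complexity by a shattering dimension of the hypothesis class, and Dwork, Ghasemi and Hu (2026) treat adversarially chosen domains. Those results do not use translation maps. Chen et al. (2022) obtain logarithmic domain complexity in a linear Gaussian model with randomly perturbed covariances. Ahuja et al. (2024) identify invariant latent variables under assumptions on the diversity of the domains. Our bounds allow arbitrary source densities and need no diversity condition, but they do need the maps.

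**Learning with transformations:** Robey et al. (2021) enforce consistency under a domain transformation model. Chen et al. (2020) and Montasser et al. (2024) analyze a given family of transformations. Composing augmentations is an established practice (Ratner et al., 2017).

Logarithmically many *uniform* group elements are known to suffice for approximate averaging (Alon and Roichman, 1994; Tahmasebi and Weber, 2025). Soleymani et al. (2026) use uniform samples from a known finite group to discover a subgroup of bounded index. Here the group is unknown, the shifts have an arbitrary law, and Theorem 1 needs no group.

**Comparison with existing bounds:** The bounds of Albuquerque et al. (2019) and Pham et al. (2023) pay for the distance from the target to the sources or their mixtures. On the instance of Theorem 2, the target is disjoint from all sources with high probability until $N$ is of order $e^I$. Theorem 1 is informative on that instance once $N$ is of order $I$. Singh et al. (2021) obtain fairness under shift by a different route, using a known causal graph.

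**Origins of the techniques:**

- Random subproducts go back to Erdős and Rényi (1965) and are used by Babai (1991).
- The entropy argument adapts Kaimanovich and Vershik (1983) and its stationary form in Benjamini et al. (2015). Here the walk is built from a finite sample of maps and is tested against a map outside that sample.
- Lemma 8 is a metric form of the doubling argument of Babai and Szemerédi (1984). Related arguments appear in learning lattices (Helmbold et al., 1992) and sparsifying Cayley graphs (Hsieh et al., 2025).
- Lemma 7 quantifies a classical rigidity property (Myers and Steenrod, 1939; Bochner, 1945).
- Lemma 11 has relatives for finite groups (Kovács and Robinson, 1991; Whiston, 2000). Through Collins (2007), it depends on the classification of finite simple groups.
- Theorem 4(2) uses the classical ping-pong construction for hyperbolic reflections.

## B Additional Results & Lemmas

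### B.1 Lemma for proving Theorem 1

The following facts are standard (see Topsøe, 2000).

**Lemma 6.** *For probability measures $P,Q,\bar P$ and measurable $\phi$ with values in $[0,1]$,*
$$\tfrac12\mathcal D_{KL}(P\|\bar P)+\tfrac12\mathcal D_{KL}(Q\|\bar P)=\mathcal D_{KL}\big(\tfrac{P+Q}2\,\big\|\,\bar P\big)+\mathcal D_{JS}(P\|Q),\tag{3}$$
$$\mathrm{TV}(P,Q)^2\le2\mathcal D_{JS}(P\|Q),\qquad\int\phi\,dQ\le2\int\phi\,dP+8\mathcal D_{JS}(P\|Q).\tag{4}$$

### B.2 Lemmas for proving Theorem 3

By Arzelà–Ascoli, the uniform closure of $G$ is a compact group with the same Lipschitz bounds, on which the first two derivatives vary continuously. We replace $G$ by this closure. Define
$$\rho(u,v)=\sup_{t\in G,\ x\in\mathcal X}|tu(x)-tv(x)|.$$
This metric is bi-invariant, and $\|u-v\|_\infty\le\rho(u,v)\le\lambda\|u-v\|_\infty$. The *$\eta$-packing number* of a set is the largest size of a subset whose pairwise distances exceed $\eta$. In Lemmas 7–9,
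$$\eta=\sigma/N,\qquad H=18d^2\Lambda.$$

**Lemma 7.** *For $u,v\in G$,*
$$\rho(u,v)\le\lambda e^{4\lambda^6}\big(|u(x_0)-v(x_0)|+\|\nabla u(x_0)-\nabla v(x_0)\|\big).$$
*The $\eta$-packing number of $G$ is at most $2^H$.*

**Lemma 8.** *Every finite family in $G$ has a subfamily of size at most $H$ such that each member is within $\eta$ of a word of length at most $2H$ in the subfamily.*

Let $U$ be Haar-uniform on the closed $\eta$-ball around the identity. Let $W_R$ be the product of $R$ passes made with the true maps, and let $\nu_R$ be the law of $UW_R$ given those maps. Write $\nu u$ for the right translate of a measure $\nu$ by $u$.

**Lemma 9.** *Every word $u$ of length at most $L$ in $M_1,\dots,M_N$ satisfies*
$$\mathrm{TV}(\nu_R,\nu_Ru)\le L\sqrt{2NH/R}.$$

For the next two lemmas, distances between matrices are in operator norm. Write $K^0$ for the identity component of a compact Lie group $K$, and call $K$ *toral* if $K^0$ is abelian. Besides the standard structure theory of compact Lie groups, we use three published results.

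- **(F1)** For $m\ge71$, every finite subgroup of $\mathrm{GL}_m(\mathbb C)$ has an abelian normal subgroup of index at most $(m+1)!$ (Collins, 2007).
- **(F2)** Every compact Lie group $K$ has a finite subgroup $F$ with $K=FK^0$ (Hofmann and Morris, 2013, Ch. 6).
- **(F3)** A strictly increasing chain of closed connected subgroups of $\mathrm U(d)$ has at most $3d$ terms (Burness et al., 2020).

**Lemma 10.** *Let $K\subset\mathrm U(m)$ be closed and toral.*

1. *For $0<\theta\le1$, its $\theta$-packing number is at most $(Cm/\theta)^m$.*
2. *Any two elements of $K$ at distance less than $1/2$ from the identity commute.*

**Lemma 11 (Sparse generation).** *Let $0<\theta\le1/2$ and $u_1,\dots,u_n\in\mathrm U(d)$. There is a subfamily of size at most $Cd\log(d/\theta)$ such that every $u_i$ is at distance less than $\theta$ from a word in the subfamily. The lengths of these words are at most a number $L_0$ that depends only on $d,n,\theta$.*

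## C Proofs

### C.1 Proofs of Theorems

**Proof of Theorem 1.** Assume $I<\infty$ and fix a cell. Write $P=P_{D_0}^c$ and $\bar P=\mathbb EP$. Let
$$Q_j=\tfrac12(\mathrm{Id}+M_j)\cdots\tfrac12(\mathrm{Id}+M_1)$$
be the kernel of the first $j$ steps of a pass, extending the i.i.d. sequence by one term when $j=N+1$. Put
$$F_j=\mathbb E\,\mathcal D_{KL}(Q_jP\|\bar P),\qquad a_j=\mathbb E\,\mathcal D_{JS}(Q_jP\|Q_jMP).$$

Apply (3) to $Q_jP$ and $Q_jMP$. By stationarity, $MP$ has the law of $P$, and both are independent of $Q_j$. So both divergences on the left of (3) have expectation $F_j$. The mixture on the right is $Q_j\frac12(\mathrm{Id}+M)P$. It has the law of $Q_{j+1}P$, because the shifts are i.i.d. and independent of $P$. Therefore
$$F_j=F_{j+1}+a_j,\qquad\text{so}\qquad\sum_{j=0}^Na_j\le F_0\le I.$$

Step $j+1$ applies the same kernel to both measures, so data processing gives $a_{j+1}\le a_j$. Hence $a_N\le I/(N+1)$. Further passes and noise can only decrease the divergence.

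By (4), $\tau^2$ is at most twice the sum of the four cellwise divergences, which gives the bound on $\mathbb E\tau$. For the last claim, apply (4) with $\phi=|\widehat h-y|$ in each cell and average with weights $w$. ∎

**Proof of Theorem 2.** Let $\mathcal X=\mathbb F_2^k\times\mathbb F_2\times\mathbb F_2$, and draw a uniformly random function $\beta:\mathbb F_2^k\to\mathbb F_2$. For $s\in\mathbb F_2^k$, let $D_{(s)}$ be the domain with $X=(s,A,Y+A\beta(s))$. Define
$$M_{(v)}(s,a,z)=\big(s+v,\ a,\ z+a\beta(s)+a\beta(s+v)\big).$$
This involution carries $D_{(s)}$ to $D_{(s+v)}$. It preserves $f^*(s,a,z)=z+a\beta(s)$, which has zero error.

Draw the reference index $s_0$, the source offsets $v_1,\dots,v_N$ and the target offset $v$ independently and uniformly. For each $\beta$, the instance is stationary and realizable, with $I=k\log2$.

Let $\Sigma_j$ be the set of sums of at most $j$ of the $v_i$. The learner's information about the sources depends on $\beta$ only on $E_0=s_0+\Sigma_{L+1}$. Its additional information at a target point depends only on differences of values of $\beta$ within $E_1=s_0+v+\Sigma_L$. These two sets meet only if $v\in\Sigma_{2L+1}$, which has probability at most $p$.

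Condition on the indices, and suppose the sets are disjoint. Put $\gamma_a=r_{D^T}^{1,a}(\widehat f)-r_{D^T}^{0,a}(\widehat f)$. Replacing $\beta$ by $\beta+\mathbf 1_{E_1}$ changes no prediction at a target point, but exchanges the two target labels in group 1. So $\gamma_1$ has conditional mean zero. Moreover,
$$\epsilon^{\rm Acc}_{D^T}=\tfrac12-\tfrac14(\gamma_0+\gamma_1),\qquad\epsilon_{D^T}^{\rm EO}\ge\gamma_0-\gamma_1,\qquad\gamma_0\le1.$$
It follows that
$$\epsilon^{\rm Acc}_{D^T}\ge\frac{1-\gamma_1}4,\qquad\epsilon^{\rm Acc}_{D^T}+\tfrac14\epsilon_{D^T}^{\rm EO}\ge\frac{1-\gamma_1}2.$$
Since $\gamma_1\le1$ always, $\mathbb E\gamma_1\le p$. Some fixed $\beta$ satisfies the same inequality, and gives both bounds. ∎

**Proof of Theorem 3.** We use that two Gaussians with covariance $\sigma^2\mathrm{Id}$ and means $z,z'$ are within $|z-z'|/(2\sigma)$ in total variation. The first inequality of the theorem follows from convexity of TV.

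*Reduction to exact maps.* Fix the coin flips and replace the learned maps by the true ones, starting from the last step. Each replacement moves an intermediate point by at most $\max_i\|m_i-M_i\|_\infty$. The remaining steps form an element of $G$, which is $\lambda$-Lipschitz. There are at most $NR$ replacements at each of the inputs $x$ and $Mx$, so the expected total cost in TV is at most $\lambda NR\delta/\sigma$. From now on, $m_i=M_i$.

*Reduction to the group.* Suppose $\rho(M,u)\le\eta$. Replacing $W_RMx$ by $W_Rux$ moves the point by at most $\eta$. So does applying $U$ to $W_Rux$ or to $W_Rx$. By data processing,
$$\sup_x\mathrm{TV}\big(g(Mx),g(x)\big)\le\mathrm{TV}(\nu_R,\nu_Ru)+\frac3{2N}.\tag{5}$$

*Part 1.* Apply Theorem 1 on the feature space $G$, with shifts acting by left multiplication. Take the reference law to be that of $Uv$, where $v$ is a Haar-random domain index.

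The law of $U$ is invariant under conjugation, so $MUv$ and $UMv$ have the same law. The population is therefore stationary. By Lemma 7, at most $2^H$ closed $\eta$-balls cover $G$. Each thus has Haar measure at least $2^{-H}$, and the domain information is at most $H$. The encoded laws are $\nu_Rv$ and $\nu_RMv$. Hence
$$\mathbb E\,\mathrm{TV}(\nu_R,\nu_RM)\le\sqrt{2H/(N+1)}.$$
Now use (5) with $u=M$.

*Part 2.* Among the $N+1$ maps $M_1,\dots,M_N,M$, call one *bad* if it is not within $\eta$ of a word of length at most $2H$ in the other $N$. A bad map must belong to the subfamily of Lemma 8. By exchangeability,
$$\Pr(M\text{ is bad})\le H/(N+1).\tag{6}$$
If $M$ is not bad, apply Lemma 9 and (5). The expectation is at most
$$\frac H{N+1}+2H\sqrt{\frac{2NH}R}+\frac3{2N}.$$
This is at most $5H/N$ when $H\le N$ and $R\ge N^4$. When $H>N$, the claim is trivial.

*Part 3.* Replace $G$ by the stabilizer of $x_0$. Then $u\mapsto\nabla u(x_0)$ is a homomorphism. It is orthogonal for the norm
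$$|z|_*^2=\int_G|\nabla t(x_0)z|^2\,dt,$$
which is within a factor $\lambda$ of the Euclidean norm. By Lemma 7,
$$\rho(u,v)\le\lambda^3e^{4\lambda^6}\|\nabla u(x_0)-\nabla v(x_0)\|_*.$$

Apply Lemma 11 to the derivatives of the $N+1$ maps, with $\theta=\eta\lambda^{-3}e^{-4\lambda^6}$. Since $\log(d/\theta)\le5\Lambda$, all but $Cd\Lambda$ of the maps are within $\eta$ of a word of length at most $L_0$ in the others. The argument of Part 2 gives the bound
$$\frac{Cd\Lambda}{N+1}+L_0\sqrt{\frac{2NH}R}+\frac3{2N}.$$
Take $R_0=2N^3HL_0^2$. ∎

**Proof of Corollary 3.1.** The function $u\mapsto\sup_x|\mu(ux)-\mu(x)|$ is subadditive on $G$ and unchanged by inversion. Outside the event in (6), $M$ is uniformly within $\sigma/N$ of a word of length at most $2H$ in the source maps. The claim follows. ∎

**Proof of Theorem 4.** In both parts, $A$ is independent of $(X,Y)$. We draw hidden signs at random, bound the average error, and then fix a choice of signs that attains the average.

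*Part 1.* Let $k=d-1$, and let $b_0,\dots,b_k$ be independent fair signs. For $s\in\{\pm1\}^k$, put $\chi(s)=b_0\prod_{j:s_j=-1}b_j$. Let $D_{(s)}$ be the domain with
$$X=\frac1{2\sqrt d}\big(s,\ (2Y-1)\chi(s)\big).$$
Let $M_{(j)}$ negate coordinate $j$ and multiply the last coordinate by $b_j$. These orthogonal maps permute the domains. They preserve the set $E$ of all positively labeled points, so
$$f^*(x)=\max\{0,\ 1-\sqrt d\,\mathrm{dist}(x,E)\}$$
is invariant. It has zero error because distinct data points are at least $1/\sqrt d$ apart.

Take the reference index $s_0$ uniform, so that the population is stationary with $I=k\log2$. Give each $M_{(j)}$ probability $q=\min\{1/k,1/(2N)\}$, and give the remaining probability to the identity.

With probability $kq(1-q)^N\ge kq/2$, the target shift is some $M_{(j)}$ that appears in no source. Given the learner's information, $b_j$ is then still a fair sign, because $b_0$ masks $\chi(s_0)$. Its two values give the same target points with opposite labels, so the conditional expected error is $1/2$. The expected error is therefore at least $kq/4$.

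*Part 2.* There are $q=\lfloor e^{(d-2)/16}\rfloor$ unit vectors $v_j\in\mathbb R^{d-2}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

On $\mathbb R\times\mathbb R^{d-2}$, define
$$[(t,z),(t',z')]=-tt'+\langle z,z'\rangle,\qquad n_j=(\sqrt3,2v_j),\qquad\mathsf R_jx=x-2[n_j,x]\,n_j.$$
Then $[n_j,n_j]=1$ and $[n_i,n_j]\le-1$ for $i\ne j$. Each $\mathsf R_j$ is an involution that preserves the form, and $\|\mathsf R_j\|\le1+2|n_j|^2=15$.

Start at $o=(1,0)$ and apply a reduced word, meaning one with no two consecutive letters equal. At the current point $x$, write $a_i=[n_i,x]$. We claim that throughout:

- $a_i\le-\sqrt3$ for every $i$ other than the last letter applied, and
- $a_i+a_j\le0$ for all $i\ne j$.

Both hold at $o$. Applying a new letter $j$ gives $a_j'=-a_j$ and, for $i\ne j$,
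$$a_i'=a_i-2[n_i,n_j]a_j\le a_i+2a_j\le a_j.$$
This preserves both properties. The step also raises the first coordinate by $-2\sqrt3a_j\ge6$. Hence distinct reduced words $u,u'$ satisfy
$$|uo-u'o|^2\ge[uo-u'o,\,uo-u'o]=-2-2[u'^{-1}uo,\,o]\ge12.$$

Let $\mathcal X$ be the product of the orbit of $o$ with $\{\pm1\}$. Draw fair signs $b_j$, and let the shifts be uniform over the maps $M_{(j)}(x,z)=(\mathsf R_jx,b_jz)$. Each orbit point $x$ comes from a unique reduced word. Let $\chi(x)$ be the product of the signs of its letters.

The classifier $f^*(x,z)=\mathbf 1\{z\chi(x)=1\}$ is invariant, and it is 1-Lipschitz on $\mathcal X$. It has zero error on the reference domain $X=(o,2Y-1)$. With probability at least $1-N/q$, the target uses an index $j$ that appears in no source. Then $b_j$ is independent of the learner's information, and the conditional expected error is $1/2$. ∎

**Proof of Theorem 5.** Changing every rate by at most $t$ changes $\mathcal L$ by at most $(1+4\omega)t$. We make the following comparisons in order.

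1. Passing from $D^T$ to $D_0$ changes the rates of $\widehat h\circ g$ by at most $\tau$.
2. Passing to empirical rates, replacing $\widehat h$ by $f^*$ using optimality, and returning to true rates costs $2\Delta$ in expectation.
3. Replacing $f^*\circ g$ by $f^*$ costs at most $\zeta$. Indeed, exact passes preserve $f^*$. In the stable case, the noise and the errors in the maps move the output by at most $\sigma\sqrt d+\lambda NR\delta$ in expectation, as in the proof of Theorem 3.

Finally, $\mathcal L_{D_0}(f^*)=\mathcal L_{D^T}(f^*)$ by invariance. ∎

### C.2 Proofs of Lemmas

**Proof of Lemma 6.** Identity (3) follows by splitting each log-likelihood ratio at $(P+Q)/2$. For (4), take densities $p,q$, and put $m=(p+q)/2$ and $t=(p-q)/(p+q)$. Then
$$\mathcal D_{JS}=\tfrac12\int m\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]\ge\tfrac12\int mt^2.$$
Since $\mathrm{TV}=\int m|t|$, the first inequality follows from Cauchy–Schwarz. The second follows from
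$$q\le2p+2(\sqrt p-\sqrt q)^2\le2p+4mt^2.\qquad∎$$

**Proof of Lemma 7.** Using Haar probability measure, define the bilinear map
$$\Gamma_x=\int_G(\nabla t(x))^{-1}\nabla^2t(x)\,dt.$$
Because $G$ contains inverses, $\|(\nabla t)^{-1}\|\le\lambda$. So $\|\Gamma_x\|\le\lambda^2$, and $\Gamma$ is Lipschitz with constant $\lambda^4+\lambda^2\le2\lambda^4$. Substituting $t\circ u$ for $t$ and applying the chain rule gives
$$\nabla^2u(x)=\nabla u(x)\,\Gamma_x-\Gamma_{u(x)}\big(\nabla u(x)\,\cdot\,,\ \nabla u(x)\,\cdot\,\big).$$

Put $p(x)=|u(x)-v(x)|$ and $q(x)=\|\nabla u(x)-\nabla v(x)\|$. Subtracting the equations for $u$ and $v$ gives
$$\|\nabla^2u-\nabla^2v\|\le2\lambda^6p+(\lambda^2+2\lambda^3)q.$$
Along a unit-speed path, therefore, $(p+q)'\le4\lambda^6(p+q)$ almost everywhere. Grönwall's inequality and $\rho(u,v)\le\lambda\|u-v\|_\infty$ give the first claim.

The pairs $(u(x_0)-x_0,\nabla u(x_0))$ lie in a ball of radius $2\lambda$ in a normed space of dimension $d^2+d$. By volume comparison, the packing number is at most
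$$\big(1+4\lambda^2e^{4\lambda^6}/\eta\big)^{d^2+d}\le e^{12d^2\Lambda}\le2^H.\qquad∎$$

**Proof of Lemma 8.** Start with $E=\{\mathrm{id}\}$. While some member $u$ of the family is at distance more than $\eta$ from $E^{-1}E$, select it and replace $E$ by $E\cup Eu$. By bi-invariance, the pairwise distances in $E$ remain greater than $\eta$, and $|E|$ doubles. By Lemma 7 there are at most $H$ steps. At the end, every member is within $\eta$ of $E^{-1}E$, whose elements are words of length at most $2H$ in the selected maps. ∎

**Proof of Lemma 9.** Let $F(\nu)$ be the KL divergence of $\nu$ from Haar measure. It is unchanged by translation, and $F(\nu_0)\le H$. By (3),
$$F(\nu)-F\big(\tfrac12(\nu+\nu u)\big)=\mathcal D_{JS}(\nu\|\nu u).$$
Choose $r<R$ with $F(\nu_r)-F(\nu_{r+1})\le H/R$. Put $\alpha_N=\nu_r$ and $\alpha_{i-1}=\frac12(\alpha_i+\alpha_iM_i)$. The passes are i.i.d., so $\alpha_0=\nu_{r+1}$.

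Let $t_i=\mathrm{TV}(\alpha_i,\alpha_iM_i)$. By (4), $\sum_it_i^2\le2H/R$. Also $\mathrm{TV}(\alpha_i,\nu_r)\le\frac12\sum_{j>i}t_j$. Hence
$$\mathrm{TV}(\nu_r,\nu_rM_i)\le2\,\mathrm{TV}(\nu_r,\alpha_i)+t_i\le\sum_jt_j\le\sqrt{2NH/R}.$$

The law of $U$ is invariant under conjugation, so $\nu_R$ is obtained from $\nu_r$ by multiplying on the left by $R-r$ independent passes. By data processing, the same bound holds for $\nu_R$. Finally, $u\mapsto\mathrm{TV}(\nu_R,\nu_Ru)$ is subadditive and unchanged by inversion. ∎

**Proof of Lemma 10.** By (F2), write $K=FK^0$ with $F$ finite. The finite groups $F\cdot\{t\in K^0:t^{j!}=1\}$ increase with $j$, and their union is dense in $K$. So it suffices to prove both claims for finite $K$.

*Part 1.* By (F1), $K$ has an abelian subgroup of index at most $(Cm)^m$. For $m<71$, apply (F1) in dimension 71. This subgroup can be diagonalized by a unitary matrix. Each of its cosets therefore splits into at most $\lceil2\pi/\theta\rceil^m$ sets of diameter at most $\theta$.

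*Part 2.* This is the classical argument of Bieberbach and Frobenius. Given the two elements $u,v$, put $v_0=v$ and $v_{j+1}=uv_ju^{-1}v_j^{-1}$. Then
$$\|v_{j+1}-1\|\le2\|u-1\|\,\|v_j-1\|.$$
So $v_j\to1$, and by finiteness some $v_j$ equals 1.

Suppose $u$ commutes with $v_{j+1}$. Then it commutes with $u'=v_juv_j^{-1}$. If $u'\ne u$, they have a common unit eigenvector $z$ with different eigenvalues. Then $z$ and $v_j^{-1}z$ are eigenvectors of $u$ with different eigenvalues, so they are orthogonal. This contradicts $\|v_j-1\|<1/2$. Hence $u$ commutes with $v_j$, and downward induction finishes the proof. ∎

**Proof of Lemma 11.** In this proof, "generated" means topologically generated, and $G$ is the compact group generated by $u_1,\dots,u_n$. We use the following doubling principle. For a bi-invariant pseudometric, adjoining to a subgroup $K$ an element $u$ at distance more than $\theta$ from it at least doubles the $\theta$-packing number. Indeed, a packing $E\subset K$ extends to the packing $E\cup uE$.

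Write $G^0=T_0S$, where $T_0$ is the central torus and $S$ is the semisimple part. Both are normal in $G$. Decompose the Lie algebra of $S$ as $\mathfrak s=\bigoplus_k\mathfrak s_k$, where each $\mathfrak s_k$ is the sum of one $G$-orbit of simple ideals. The ranks $r_k$ of these summands add up to at most $d$. Let $\pi_k:G\to\mathrm{Aut}(\mathfrak s_k)$ be the adjoint action, which is orthogonal for the negative of the Killing form.

*Step 1: closed toral subgroups of $\mathrm{Aut}(\mathfrak s_k)$ have $\frac14$-packing number at most $e^{Cr_k\log(2r_k)}$.*

The algebra $\mathfrak s_k$ consists of $t\le r_k$ copies of one simple algebra, so its inner automorphisms have index at most $6^tt!$. A compact simple Lie algebra has a faithful unitary representation of dimension at most 31 times its rank, the extreme case being $E_8$. Using the same representation for each copy embeds $\mathfrak s_k$ in $\mathfrak u(m)$ with $m\le31r_k$, and makes the trace form proportional to the Killing form.

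The corresponding compact subgroup of $\mathrm U(m)$ is a finite cover of the inner automorphism group. The covering map is conjugation, which is 2-Lipschitz. The preimage of a toral subgroup is toral, so Lemma 10(1) with $\theta=1/8$ gives the claim.

*Step 2: for each $k$, some $Cr_k\log(2r_k)$ of the elements $\pi_k(u_i)$ generate a group that is not toral.*

Start with the trivial group $K$. While $K$ is toral and some $\pi_k(u_i)$ is farther than $1/4$ from it, adjoin that element. By Step 1 and doubling, this stops within $Cr_k\log(2r_k)$ steps. If $K$ is not toral, we are done.

Otherwise, write $\pi_k(u_i)=t_iv_i$ with $t_i\in K$ and $\|v_i-1\|\le1/4$. Suppose that $K$, $\pi_k(u_i)$ and $\pi_k(u_j)$ generate a toral group for every pair $i,j$. By Lemma 10(2), all $K$-conjugates of all the $v_i$ then commute. They generate a closed abelian group $K_1$ that is normalized by $K$, and $\pi_k(G)=KK_1$.

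Thus $\pi_k(G)$ has the closed solvable subgroup $K^0K_1$ of finite index. This is impossible, because the identity component of $\pi_k(G)$ is a nontrivial semisimple group. So adjoining two more elements gives a group that is not toral.

*Step 3: some $Cd\log(2d)$ of the $u_i$ generate a group containing $S$.*

Let $G_1$ be generated by the elements selected in Step 2 for all $k$. There are at most $Cd\log(2d)$ of them. While some $u_i$ fails to normalize $G_1^0$, adjoin it. Each such step strictly enlarges the identity component, so by (F3) there are at most $3d$ steps.

At the end, $G_1^0$ is normal in $G$. Its derived Lie algebra is therefore a $G$-invariant ideal of $\mathfrak s$, and so is a sum of some of the $\mathfrak s_k$. By Step 2, it has a nonzero projection on every $\mathfrak s_k$. Hence it equals $\mathfrak s$, and $S\subset G_1$.

*Step 4: the quotient by $S$.*

By (F2), $G=(FT_0)S$ for a finite group $F$, and $FT_0$ is toral. Consider the bi-invariant pseudometric $\min_{s\in S}\|u-vs\|$ on $G$. Its $\theta/2$-packing number is at most the operator-norm packing number of $FT_0$, which is at most $(Cd/\theta)^d$ by Lemma 10(1). Since $S\subset G_1$, distance to $G_1$ is the same in this pseudometric as in operator norm.

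While some $u_i$ is farther than $\theta/2$ from $G_1$, adjoin it. By doubling, this adds at most $d\log_2(Cd/\theta)$ elements. Every $u_i$ is now at distance less than $\theta$ from a finite word in at most $Cd\log(d/\theta)$ selected elements.

*Step 5: uniform word length.*

For a fixed choice of indices and words, this conclusion is an open condition on $(u_1,\dots,u_n)$. By Steps 1–4, these open sets cover the compact space $\mathrm U(d)^n$. Take a finite subcover, and let $L_0$ be the largest word length that occurs in it. ∎
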